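# Sharp Misspecification Exponents for ML Estimation, MAP Estimation, and Sampling in Two-Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tosh and Dasgupta showed that the hardness of maximum-likelihood (ML) estimation for topic models passes to maximum-a-posteriori (MAP) estimation and posterior sampling. We determine how close to the model the hard data can lie. The setting has two topics, $n$ documents of any fixed length at least two, a vocabulary of size at most a small power of $n$, no very rare words, and a Dirichlet prior on topics with parameter at least one.

Assume $NP\ne RP$. For i.i.d. documents, all three tasks change from polynomial-time to intractable when the source is at total variation distance $n^{-1/4}$ from the model. If an adversary instead edits a sample from the model, ML and MAP estimation to inverse-polynomial accuracy become intractable at $n^{1/2}$ edits, but sampling only at $n^{2/3}$. Each exponent is matched by an algorithm and a lower bound. It follows that the number of copies used in the Tosh–Dasgupta reduction has essentially optimal dependence on the accuracy.

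**Keywords:** Hardness, misspecification, sampling, topic models

## 1. Introduction

Tosh and Dasgupta (2019) reduce ML estimation to MAP estimation and to posterior sampling by duplicating the data. Starting from a construction of Arora et al. (2012), they conclude that all three tasks are hard for models with two topics. Efficient algorithms therefore need some constraint on the data.

The most natural constraint is that the model should nearly fit, and their hard corpora are very far from satisfying it. Almost every document consists of one word written twice, and the empirical distribution is at total variation distance $1-o(1)$ from every two-topic model. They also observe that duplicated data resemble a sample from a distribution, and they compare their setting with classical asymptotics, where that distribution belongs to the model.

We study the range between these two settings. How small can the misspecification be before the hardness disappears? Does it disappear for all three tasks at once?

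### 1.1. Two kinds of misspecification

We consider two ways in which $n$ documents can be within $\epsilon$ of the model.

- With a *misspecified source*, they are drawn independently from a distribution within total variation distance $\epsilon$ of a two-topic model.
- With a *corrupted sample*, they are drawn from a two-topic model, and then an adversary inspects them and replaces at most $\epsilon n$.

In both cases the task concerns the likelihood or posterior of the corpus that the algorithm receives.

### 1.2. Overview of results

Fix the document length and the hyperparameters. Suppose that the vocabulary size $V$ is at most a sufficiently small power of $n$, and that each word has probability at least $1/V^2$ under one of the two underlying topics. Theorem 1 gives the following critical values of $\epsilon$.

| Task | Misspecified source | Corrupted sample |
|---|---|---|
| ML or MAP, additive error $n^{-c}$, $c\ge 0$ | $n^{-1/4}$ | $n^{-\min\{(1+c)/3,\ 1/2\}}$ |
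| Posterior sampling | $n^{-1/4}$ | $n^{-1/3}$ |

If $\epsilon$ is larger by a fixed power of $n$, the task has no polynomial-time algorithm unless $NP=RP$ (Section 3). If it is smaller by a fixed power of $n$, and the Dirichlet prior on topics has parameter at least one, the task takes polynomial time (Section 4). We make no claim at the critical exponents themselves.

The hardness results thus extend to i.i.d. data from a source that converges to the model at a polynomial rate. The ordering of the tasks does not extend all the way. Between $n^{1/2}$ and $n^{2/3}$ corruptions, sampling is easy, while ML and MAP estimation to inverse-polynomial accuracy are hard. At constant accuracy the three thresholds agree.

In Section 5 we apply these results to duplication. We exhibit corpora on which ML estimation to accuracy $1/b$ is NP-hard, and on which $b^{1-o(1)}$ copies are needed before sampling becomes hard.

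### 1.3. Methodology

The difficulty is concentrated where the two topics coincide. If $x$ is their rescaled difference, the leading part of the log-likelihood per document is proportional to
$$x^\top Mx-\tfrac12|x|^4,$$
where $M$ is a centered co-occurrence matrix. Maximizing this is an eigenvector problem.

A perturbation of size $\epsilon$ can give $M$ a repeated top eigenvalue, and hence a whole sphere of maximizers with $|x|^2\approx\epsilon$. The next term of the likelihood, of size $\epsilon^3$, chooses among them. We arrange for that term to encode independent set.

Each exponent comes from one comparison. The posterior feels the hard term when $n\epsilon^3>1$. Sampling noise contributes a term of size $\epsilon n^{-1/2}$, which the hard term exceeds when $\epsilon>n^{-1/4}$. An adversary can erase the noise when $\epsilon>n^{-1/2}$. The algorithms show that there is no other source of hardness.

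### 1.4. Related work, including the statistical literature

The closest lower bounds are those of Arora et al. (2012) and Tosh and Dasgupta (2019). Sontag and Roy (2011) prove hardness for a different problem, in which the topics are known. For data from the model, Arora et al. (2012) and Anandkumar et al. (2012) recover nondegenerate topics efficiently, without maximizing the likelihood or sampling the posterior.

Belloni and Chernozhukov (2009) sample efficiently from asymptotically normal posteriors, and Wang et al. (2026) treat constrained parameters. Our critical case is not asymptotically normal, because the Fisher information is singular there. The statistical effect of such singularities is well known (Chen, 1995; Dwivedi et al., 2020). Mou et al. (2019) sample a power posterior for a symmetric mixture of two Gaussians with no separation assumption, and tolerate some contamination. Canonne et al. (2023) separate oblivious from adaptive contamination in the sample complexity of testing. We know of no earlier matching computational thresholds in the amount of misspecification for the three tasks studied here.

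Several tools are borrowed:

- The quartic encoding of independent set comes from Motzkin and Straus (1965); see also Nesterov (2003).
- Our iteration is a form of singular value projection (Jain et al., 2010).
- Dynamic programming followed by rejection is due to Dyer (2003).
- Lemma 9 adapts the isolation argument of Mulmuley et al. (1987) and Beier and Vöcking (2006).
- Lemma 2 is a version of the concentration argument of Tosh and Dasgupta.

## 2. Preliminaries and definitions

### 2.1. Topic modeling

Fix $\alpha,\beta>0$ and a document length $m\ge2$. A topic matrix $\Psi=(\Psi^{(1)},\Psi^{(2)})$ is a pair of distributions on $[V]$, where $V\ge2$. To generate a document, draw $\theta\sim\mathrm{Beta}(\alpha,\alpha)$ and then $m$ independent words from $\theta\Psi^{(1)}+(1-\theta)\Psi^{(2)}$. Put
$$u=\frac{\Psi^{(1)}+\Psi^{(2)}}2,\qquad v=\frac{\Psi^{(1)}-\Psi^{(2)}}{2\sqrt{2\alpha+1}},\qquad \eta=(2\theta-1)\sqrt{2\alpha+1}.$$
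The variable $\eta$ is symmetric with variance one. A document has law $P_\Psi=\mathbb E(u+\eta v)^{\otimes m}$, whose one-word and two-word marginals are $u$ and $uu^\top+vv^\top$. The prior density $\pi$ makes the two topics independent Dirichlet$(\beta)$ vectors.

A corpus $X$ of $n$ documents is presented as a table of counts on $[V]^m$. Let $Q$ be its empirical distribution, averaged over word orders, and set
$$F(\Psi)=\mathrm{KL}(Q\,\|\,P_\Psi),\qquad F_{\min}=\min_\Psi F(\Psi).$$
The log-likelihood is a constant minus $nF$, and the posterior density is $\pi_X\propto\pi e^{-nF}$.

### 2.2. The three tasks

We use the accuracy requirements of Tosh and Dasgupta. Fix $t\geq 1$, and let $\mathcal W_t$ be the Wasserstein distance for the max-norm.

> *Input*: A corpus $X$ and a positive integer $b$.
>
> ML ESTIMATION. *Output*: $\Psi$ with log-likelihood within $1/b$ of the maximum.
>
> MAP ESTIMATION (defined for $\beta\ge1$). *Output*: $\Psi$ with $\log\pi_X(\Psi)$ within $1/b$ of the maximum.
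>
> SAMPLING. *Output*: A random $\Psi$ whose law is within $1/b$ of the posterior in $\mathcal W_t$.

Polynomial time means polynomial in $n$ and $b$.

Call $\Psi^*$ *smooth* if $\max_j\Psi_i^{*(j)}\ge V^{-2}$ for every word $i$. Consider either kind of misspecification, with $\epsilon=n^{-a}$, around $P_{\Psi^*}$. An algorithm *solves* a task if it meets the requirement with probability at least $2/3$, for every smooth $\Psi^*$ and every permitted source or adversary. For sampling, this probability is over the corpus, and the requirement concerns the output law given the corpus.

**Theorem 1** *Fix $a>0$ and $c\ge0$, and take $b=\lceil n^c\rceil$ for ML and MAP estimation. For a misspecified source, let $a^*=1/4$. For a corrupted sample, let $a^*=1/3$ for sampling and $a^*=\min\{(1+c)/3,1/2\}$ for ML and MAP estimation.*

*(a) If $a<a^*$, then for every $\gamma>0$, no randomized polynomial-time algorithm solves the task for all $V\le n^\gamma$, unless $NP=RP$. This holds even when both topics of $\Psi^*$ are uniform and, for sampling, $b=n$.*

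*(b) If $a>a^*$ and $\beta\ge1$, then for some $\gamma>0$, a polynomial-time algorithm solves the task for all $V\le n^\gamma$. It succeeds with probability $1-n^{-\Omega(1)}$.*

### 2.3. The likelihood near coincident topics

We write $A\lesssim B$, or $A=O^*(B)$, if $|A|\le V^CB$ for a constant $C$. We write $A\ll B$ if $A\lesssim n^{-\delta}B$ for a constant $\delta>0$. These constants may depend on the fixed parameters and exponents, but not on $\gamma$.

We always assume $V\le n^\gamma$, with $\gamma$ chosen last and sufficiently small. Then $n\ge2^{1/\gamma}$ is large, and a factor $n^{-\delta}$ absorbs each of the finitely many powers of $V$ that arise. For example, all entries of $P_{\Psi^*}$ are $\gtrsim1$ when $\Psi^*$ is smooth, as one sees by restricting to $\theta\in[1/4,3/4]$. Unmarked matrix norms are Frobenius norms.

Proofs of the next two lemmas appear in Appendix A.

**Lemma 2** *For every corpus, $\pi_X\le n^{O(V)}e^{-n(F-F_{\min})}\pi$. Consequently, a posterior draw satisfies*
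$$F(\Psi)\le F_{\min}+O(V\log n)/n$$
*with probability at least $1-1/n$. When $\beta\ge1$, every valid MAP output satisfies the same bound.*

Let $q$ and $Q_2$ be the one-word and two-word marginals of $Q$, and let $D=\mathrm{diag}(q)$. Define
$$\mu=\|Q-q^{\otimes m}\|_1,\qquad M=D^{-1/2}(Q_2-qq^\top)D^{-1/2}.$$
We use the affine coordinates $s=D^{-1/2}(u-q)$ and $x=D^{-1/2}v$. Both lie in the subspace $H$ orthogonal to $\sqrt q$.

Let $E$ be the space of pairs $(s,W)$ with $s\in H$, $W$ symmetric and $W\sqrt q=0$. Give it the Euclidean norm
$$|(s,W)|^2=m|s|^2+m_2\|W\|^2,\qquad m_2=\tbinom m2.$$
A topic matrix determines the point $y=(s,xx^\top)$ of the cone $\mathcal C=\{(s,xx^\top):s,x\in H\}$. The data determine the point $y^\circ=(0,M)$. Let $B_R$ be the closed ball of radius $R$ about the origin of $E$.

**Lemma 3** *Let $Q$ be any permutation-invariant distribution on $[V]^m$ with $\min_iq_i\gtrsim1$.*

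*(a) We have $F_{\min}\lesssim\mu^2$. Every $\Psi$ satisfies $|y|\lesssim\|P_\Psi-q^{\otimes m}\|_1\lesssim\mu+\sqrt{F(\Psi)}$.*

*(b) Suppose $\mu\le R\ll1$. Then every point of $\mathcal C\cap B_R$ comes from a topic matrix, and on this set*
$$F=\mathrm{const}+\tfrac12|y-y^\circ|^2+r(y).$$
*The function $r$ is smooth on all of $B_R$, with $|r|\lesssim R^3$, $|\nabla r|\lesssim R^2$ and $\|\nabla^2r\|\lesssim R$. Also, $\log\pi$ extends to a smooth function on $B_R$ whose gradient and Hessian are $O^*(1)$.*

## 3. Slight misspecification makes all three tasks hard

### 3.1. A source that encodes a graph

Let $G$ be a 3-regular graph on $N$ vertices, with adjacency matrix $A_G$ and independence number $\iota(G)$. Deciding whether $\iota(G)>\ell$ is NP-complete (Garey and Johnson, 1979). The theorem of Motzkin and Straus (1965) states that
$$\min_p\ p^\top(I+A_G)p=1/\iota(G),\tag{1}$$
where $p$ ranges over probability vectors.

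Take the vocabulary $[N]\times\{\pm1\}$, so that $V=2N$. Put $L=I+A_G-\frac4N\mathbf 1\mathbf 1^\top$ and
$$A_{(i,\sigma),(j,\sigma')}=\frac{\sigma\sigma'}2\,\mathbf 1[i=j]+\frac{L_{ij}}{16}.$$
Let $U$ be the subspace of vectors with $x_{i,+}=-x_{i,-}$ for all $i$. We have $L\mathbf1=0$ and $\|L\|_{\rm op}\le4$. Hence $A\mathbf1=0$, the matrix $A$ is the identity on $U$, and it has operator norm at most $1/2$ on $U^\perp$. Each row of $A$ has $\ell_1$ norm at most 2.

For $0<\tau\ll1$, define the distribution
$$Q_G(w_1,\dots,w_m)=V^{-m}\Big(1+\tau V\sum_{k<l}A_{w_kw_l}\Big).$$
It has uniform one-word marginals and $M=\tau A$. Its total variation distance from the uniform distribution is at most $m_2\tau$. Throughout this section, the coordinates $s,x,y$ are those of $Q_G$.

For a topic matrix with $x\ne0$, define a probability vector by
$$p_i(\Psi)=(x_{i,+}^2+x_{i,-}^2)/|x|^2.$$
This is a rational function of $\Psi$. The next lemma, proved in Appendix B, shows that a good fit to any distribution near $Q_G$ nearly solves (1).

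**Lemma 4** *Let $Q'$ be a distribution with $\|Q'-Q_G\|_1\ll\tau^2$, and put $F'(\Psi)=\mathrm{KL}(Q'\|P_\Psi)$.*

*(a) We have $F'_{\min}\lesssim\tau^2$. If $F'(\Psi)\lesssim\tau^2$, then $|y|\lesssim\tau$.*

*(b) If $F'(\Psi)-F'_{\min}\ll\tau^3$, then $|x|^2\ge\tau/2$, and $p=p(\Psi)$ satisfies $p^\top(I+A_G)p-1/\iota(G)\ll1$.*

### 3.2. The reduction

**Proof of Theorem 1(a)** Given $G$ and $\ell\ge1$, let $n$ be a sufficiently large fixed power of $V$. Choose a rational $\tau$ between $n^{-a}/(2m^2)$ and $n^{-a}/m^2$. Let both topics of $\Psi^*$ be uniform. Then $Q_G$ is within total variation distance $n^{-a}/2$ of $P_{\Psi^*}$. In every case $a<1/2$, so $1/n\ll\tau^2$.

*The corpus.* The empirical distribution of $n$ independent documents has expected $\ell_1$ distance at most $V^{m/2}n^{-1/2}$ from their source. For a misspecified source, draw the corpus from $Q_G$. Since $a<1/4$, its symmetrized empirical distribution $Q'$ satisfies $\|Q'-Q_G\|_1\ll\tau^2$ with high probability.

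For a corrupted sample, round $nQ_G$ to a table $X_G$ of integers with sum $n$. Now $\|Q'-Q_G\|_1\le V^m/n\ll\tau^2$. With high probability, a sample from $P_{\Psi^*}$ can be changed into exactly $X_G$ by at most $n^{1-a}$ replacements. Consider the adversary who does this whenever possible. An algorithm that succeeds against this adversary succeeds on $X_G$, which the reduction can write down.

*The output.* We check that the hypothesis of Lemma 4(b) holds for each task. For ML and MAP estimation, $a<a^*$ implies $1/(nb)\ll\tau^3$. This settles ML estimation.

A MAP output has $F'\lesssim\tau^2$ by Lemma 2. By Lemma 4(a), both it and an exact ML estimate have $|y|\lesssim\tau$. By Lemma 3(b), their log prior densities differ by $O^*(\tau)$. The output therefore satisfies
$$F'-F'_{\min}\le\frac1{nb}+O^*(\tau/n)\ll\tau^3.$$

For sampling we have $a<1/3$, so Lemma 2 gives $F'-F'_{\min}\ll\tau^3$ for a posterior draw, with high probability. With $b=n$, Markov's inequality lets us couple the output to such a draw within max-norm distance $n^{-1/2}$, again with high probability. Since $|x|\gtrsim n^{-1/6}$, their vectors $p$ differ by $\ll1$.

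*The decision.* Accept if the output has $x\neq0$ and $p^\top(I+A_G)p<1/\ell$. By (1), this never happens when $\iota(G)\le\ell$. When $\iota(G)>\ell$, we have $1/\ell-1/\iota(G)\ge N^{-2}$, so Lemma 4(b) gives acceptance with probability at least $1/2$. Thus $NP=RP$. ■

## 4. Below the thresholds, the tasks are easy

Assume $\beta\ge1$. We first give algorithms under deterministic conditions on the corpus, and then show that random corpora meet those conditions. Proofs of the lemmas appear in Appendix C.

### 4.1. Algorithms for a corpus near the model

Say that we can *nearly sample* if, in polynomial time, we can draw from a law within total variation distance $1/b+e^{-n^\delta}$ of the posterior, for some constant $\delta>0$. This distance is measured before the output is rounded. Real quantities are computed to polynomially many bits.

For a symmetric $V\times V$ matrix $W$, let $\Gamma(W)=\lambda_1-\lambda_2$ be the gap between its two largest eigenvalues. For $z=(s,W)\in E$, put $\Pi(z)=(s,\lambda_1ee^\top)$, where $e$ is a top unit eigenvector of $W$. Note that $\lambda_1\geq 0$, because $W\sqrt q=0$.

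**Lemma 5** *Let $z=(s,W)\in B_R$. Then $\Pi(z)\in\mathcal C\cap B_R$, and every $y\in\mathcal C$ satisfies*
$$|y-z|^2-|\Pi(z)-z|^2\ge\frac{\Gamma(W)}R\,|y-\Pi(z)|^2.$$

In particular, $\Pi(y^\circ)$ minimizes the leading term in Lemma 3(b). We can handle the remainder if it is too small to affect the posterior, or too small to overcome the gap.

**Lemma 6** *Suppose $\min_iq_i\gtrsim1$ and $\mu+n^{-1/2}\ll R\ll1$.*

*(a) ML and MAP estimation to additive error $O^*(nR^3)$ take polynomial time.*

*(b) If $R^2\ll\Gamma(M)$, they take polynomial time for every $b$.*

*(c) If $nR^3\ll1$ or $R^2\ll\Gamma(M)$, we can nearly sample.*

When the topics are well separated, the posterior has two log-concave modes.

**Lemma 7** *Suppose $\|Q-P_{\Psi^*}\|_1\le\epsilon\le n^{-1/4}$ for a smooth $\Psi^*$.*

*(a) If $\epsilon\ll\mu$, then $\Gamma(M)\gtrsim\mu$.*

*(b) If $\mu\ge n^{-1/100}$, then ML and MAP estimation take polynomial time for every $b$, and we can nearly sample.*

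**Theorem 8** *Fix $1/4<a<1/2$. Suppose $\|Q-P_{\Psi^*}\|_1\le n^{-a}$ for some smooth $\Psi^*$, which need not be known. For sufficiently small $\gamma$ and $V\le n^\gamma$, the following hold.*

*(a) If $a>(1+c)/3$ for a fixed $c\ge0$, then sampling takes polynomial time for every $b$. So do ML and MAP estimation with $b=\lceil n^c\rceil$.*

*(b) If $\Gamma(M)\gtrsim n^{-g}$ for a fixed $g<2a$, all three tasks take polynomial time for every $b$.*

**Proof** Put $\epsilon=n^{-a}$ and fix a small $\delta>0$. The hypothesis gives $\min_i q_i\gtrsim1$. There are three cases.

1. If $\mu\ge n^{-1/100}$, use Lemma 7(b).
2. If $\epsilon n^\delta\le\mu<n^{-1/100}$, take $R=\mu n^\delta$. Then $R^2\ll\mu\lesssim\Gamma(M)$ by Lemma 7(a), so Lemma 6(b,c) applies.
3. If $\mu<\epsilon n^\delta$, take $R=\epsilon n^{2\delta}$. Under (a) we have $nR^3\ll n^{-c}$. Under (b) we have $R^2\ll\Gamma(M)$. Lemma 6 applies in both situations.

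This proves the estimation claims and shows that we can nearly sample. The parameter space has diameter at most one, so total variation error $(2b)^{-t}$ gives Wasserstein error at most $1/(2b)$. We are therefore done unless $b\ge e^{n^{\Omega(1)}}$.

For such large $b$, we can afford $n^{O(V)}$ trials of plain rejection sampling. ML estimation supplies a number $F_0\in[F_{\min}-2/n,F_{\min}]$. Propose from the prior and accept with probability $e^{-n(F-F_0)}$. Integrating the bound in Lemma 2 shows that each trial succeeds with probability $n^{-O(V)}$. ■

### 4.2. Sampling noise opens a gap

The hard source of Section 3 relies on a repeated top eigenvalue. A random sample separates the top two eigenvalues, however the source is chosen.

**Lemma 9** *Draw $n$ independent documents from a distribution whose entries are all $\gtrsim1$. For every fixed $g>1/2$, we have $\Pr[\Gamma(M)\le n^{-g}]\ll1$.*

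**Proof of Theorem 1(b)** Fix any $a'<\min\{a,1/2\}$. For either kind of misspecification, Markov's inequality gives $\|Q-P_{\Psi^*}\|_1\le n^{-a'}$ with probability $1-n^{-\Omega(1)}$.

For a misspecified source with $a>1/4$, choose $a'>1/4$ and $1/2<g<2a'$. The source has entries $\gtrsim1$, so Lemma 9 and Theorem 8(b) apply.

For a corrupted sample with $c<1/2$ and $a>(1+c)/3$, choose $a'>(1+c)/3$ and use Theorem 8(a). The choice $c=0$ covers sampling.

For a corrupted sample with $a>1/2$, take $a'=2/5$ and $1/2<g<\min\{a,4/5\}$. Apply Lemma 9 to the sample before it is edited. The edits change $M$ by $O^*(n^{-a})\ll n^{-g}$, so Weyl's inequality leaves a gap of at least $n^{-g}/2$. Theorem 8(b) applies. ■

## 5. Application: How many copies does duplication need?

To obtain an ML estimate of accuracy $1/b$ from a posterior draw, Lemma 5 of Tosh and Dasgupta uses about $b$ copies of the data, times the logarithm of an inverse prior mass. One might hope to use fewer copies and compensate with many draws or further computation. This cannot save a power of $b$ unless $NP=RP$.

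**Theorem 10** *Fix $\beta\ge1$ and $0\le c'<c<1/2$. There is a family of corpora on which ML estimation with $b=\lceil n^c\rceil$ is NP-hard, while the posterior given $k$ copies can be sampled in polynomial time for every $1\le k\le n^{c'}$.*

**Proof** Choose $(1+c')/3<a<(1+c)/3$, and take the corpora $X_G$ of Section 3.2. That reduction is deterministic for ML estimation, so it proves NP-hardness.

The corpus formed by $k$ copies has $n'=kn\le n^{1+c'}$ documents and the same empirical distribution. Its $\ell_1$ distance from the uniform model is at most $2n^{-a}$. This is at most $(n')^{-a'}$ for a fixed $a'$ strictly between $1/3$ and $a/(1+c')$. Apply Theorem 8(a), with $0$ in place of $c$. ■

## References

A. Anandkumar, D. Foster, D. Hsu, S. Kakade, and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. In *NIPS*, 2012.

S. Arora, R. Ge, and A. Moitra. Learning topic models – going beyond SVD. In *FOCS*, 2012.

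R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

A. Belloni and V. Chernozhukov. On the computational complexity of MCMC-based estimators in large samples. *Annals of Statistics*, 37(4), 2009.

C. Canonne, S. Hopkins, J. Li, A. Liu, and S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. In *FOCS*, 2023.

J. Chen. Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 23(1), 1995.

R. Dwivedi, N. Ho, K. Khamaru, M. Wainwright, M. Jordan, and B. Yu. Singularity, misspecification and the convergence rate of EM. *Annals of Statistics*, 48(6), 2020.

M. Dyer. Approximate counting by dynamic programming. In *STOC*, 2003.

M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

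P. Jain, R. Meka, and I. Dhillon. Guaranteed rank minimization via singular value projection. In *NIPS*, 2010.

L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *FOCS*, 2006.

T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

W. Mou, N. Ho, M. Wainwright, P. Bartlett, and M. Jordan. Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153, 2019.

K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

Y. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.

D. Sontag and D. Roy. Complexity of inference in latent Dirichlet allocation. In *NIPS*, 2011.

C. Tosh and S. Dasgupta. The relative complexity of maximum likelihood estimation, MAP estimation, and sampling. In *COLT*, 2019.

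R. Wang, X. Chen, and S. Chewi. Sampling from constrained Gibbs measures: with applications to high-dimensional Bayesian inference. arXiv:2602.22369, 2026.

## Appendix A. Proofs from Section 2

### A.1. Proof of Lemma 2

Let $\widehat\Psi$ maximize the likelihood. Consider the matrices $\Psi=(1-1/n)\widehat\Psi+\Phi/n$, where $\Phi$ is a topic matrix with all entries at least $1/(2V)$. Each satisfies $P_\Psi\ge(1-1/n)^mP_{\widehat\Psi}$, so its likelihood is at least $4^{-m}$ times the maximum.

These matrices fill a set of volume $n^{-O(V)}$. Their entries are at least $1/(2nV)$, so their prior densities are at least $n^{-O(V)}$. Thus
$$\int\pi e^{-nF}\ge n^{-O(V)}e^{-nF_{\min}}.$$
This gives the density bound, and integration gives the claim about a posterior draw. For MAP estimation, compare the output with any one of these matrices, using $\pi\le n^{O(V)}$ for $\beta\ge1$. ■

### A.2. Proof of Lemma 3

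(a) Taking both topics equal to $q$ gives $F_{\min}\le\chi^2(Q\|q^{\otimes m})\lesssim\mu^2$. Passing to marginals bounds both $|u-q|$ and $\|uu^\top+vv^\top-qq^\top\|$ by $\|P_\Psi-q^{\otimes m}\|_1$. This bounds $|y|$ as claimed. The last inequality follows from the triangle inequality and Pinsker's inequality.

(b) On $\mathcal C\cap B_R$ we have $|u-q|+|v|\ll1$, so both topics are positive.

Only even powers of $v$ occur in $P_\Psi=\mathbb E(u+\eta v)^{\otimes m}$. In each monomial, pair consecutive factors of $v$ and replace $v_iv_j$ by $\sqrt{q_iq_j}\,W_{ij}$. This extends $P_\Psi$ to a polynomial $P_y$ on $E$. Its entries sum to one because $W\sqrt q=0$, and they are $\gtrsim1$ on $B_R$.

Write $\tilde s(i)=s_i/\sqrt{q_i}$ and $\tilde W(i,j)=W_{ij}/\sqrt{q_iq_j}$. Then
$$\frac{P_y(w)}{q^{\otimes m}(w)}=1+\sum_k\tilde s(w_k)+\sum_{k<l}\tilde W(w_k,w_l)+O^*(|y|^2),$$
$$\frac{Q(w)}{q^{\otimes m}(w)}=1+\sum_{k<l}\tilde M(w_k,w_l)+T(w).$$
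The second line defines $T$, which is orthogonal in $L^2(q^{\otimes m})$ to every function of at most two words. The other terms have mean zero in each argument, so terms involving different sets of positions are orthogonal.

Hold $q$ fixed and regard $\mathrm{KL}(Q\|P_y)$ as a function of both $y$ and $Q$. Its second-order Taylor polynomial at $(0,q^{\otimes m})$ is half the squared $L^2$ distance between the two linear expressions above. By orthogonality, this equals
$$\tfrac12|y-y^\circ|^2+\tfrac12\mathbb E T^2.$$
The last term does not depend on $y$. All third derivatives are $O^*(1)$ while $|y|,\mu\le R$, since the entries of both distributions stay $\gtrsim1$. Taylor's theorem gives the three bounds on $r$.

Finally,
$$\log\pi=\mathrm{const}+(\beta-1)\sum_i\log\big(u_i^2-(2\alpha+1)q_iW_{ii}\big),$$
and each argument of a logarithm is $\gtrsim1$ on $B_R$. ■

## Appendix B. Proofs from Section 3

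### B.1. Proof of Lemma 4

(a) The distribution $Q'$ is within $O^*(\tau)$ of uniform, so uniform topics give $F'\lesssim\tau^2$. If $F'(\Psi)\lesssim\tau^2$, Pinsker's inequality puts $P_\Psi$ within $O^*(\tau)$ of uniform. Now use Lemma 3(a).

(b) Let $F$ be the objective for $Q_G$. For a unit vector $\xi\in U$, put $y_\xi=(0,\tau\xi\xi^\top)$. By (a), we can choose $R$ with $\mu\le R\lesssim\tau$ such that $B_R$ contains $y$ and every $y_\xi$.

On this ball $\log(V^mP_y)=O^*(\tau)$ entrywise. So $F'-F$ varies by $O^*(\tau\|Q'-Q_G\|_1)\ll\tau^3$. There is consequently an $h\ll\tau^3$ with
$$F(y)\le F(y_\xi)+h\quad\text{for every unit }\xi\in U.\tag{2}$$

*The point $y$ is close to some $y_\xi$.* Let $x_\perp$ be the component of $x$ orthogonal to $U$. Since $x^\top Ax\le|x|^2-|x_\perp|^2/2$, we have for every unit $\xi\in U$
$$|y-y^\circ|^2-|y_\xi-y^\circ|^2\ge m|s|^2+m_2\big[(|x|^2-\tau)^2+\tau|x_\perp|^2\big].\tag{3}$$
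By (2) and Lemma 3(b), the left side is $O^*(\tau^3)$. Hence $|s|$ and $|x|^2-\tau$ are $O^*(\tau^{3/2})$, and $|x_\perp|\lesssim\tau$.

It follows that $|x|^2\ge\tau/2$ and $x=\sqrt\tau\,\xi_0+O^*(\tau)$ for some unit $\xi_0\in U$. Therefore $|y-y_{\xi_0}|\lesssim\tau^{3/2}$. The nonnegativity of (3) and the bound $|\nabla r|\lesssim\tau^2$ give
$$F(y_{\xi_0})\le F(y)+O^*(\tau^{7/2}).\tag{4}$$

*The value at $y_\xi$.* Let $w$ be a uniformly random document. The variables $\zeta_k=\sqrt V\xi_{w_k}$ are independent and symmetric, with variance one. Let $e_j$ be their $j$th elementary symmetric polynomial, and put $f=V\sum_{k<l}A_{w_kw_l}$. Then
$$F(y_\xi)=\mathrm{const}-\mathbb E\big[(1+\tau f)\log(V^mP_{y_\xi}(w))\big].$$
With $\kappa_j=\mathbb E\eta^j$, we have
$$\log(V^mP_{y_\xi})=\tau e_2+\tau^2\big(\kappa_4e_4-\tfrac12e_2^2\big)+\tau^3\big(\kappa_6e_6-\kappa_4e_2e_4+\tfrac13e_2^3\big)+O^*(\tau^4).$$

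The expectations of $e_2,e_4,e_6,e_2e_4$ and $fe_4$ vanish. Also,
$$\mathbb Ee_2^2=m_2,\qquad \mathbb Ee_2^3=6\tbinom m3,\qquad\mathbb Efe_2=m_2\,\xi^\top A\xi=m_2.$$
So up to order $\tau^3$, only $\mathbb Efe_2^2$ can depend on $\xi$. To compute it, note that
$$\mathbb E[e_2^2\mid w_1,w_2]=\zeta_1^2\zeta_2^2+(m-2)(\zeta_1+\zeta_2)^2+\tbinom{m-2}2.$$
Since $A\mathbf1=0$, this yields
$$\mathbb Efe_2^2=m_2\Big[V\sum_{i,j\in[V]}A_{ij}\xi_i^2\xi_j^2+2(m-2)\Big].$$

Put $p_i=\xi_{i,+}^2+\xi_{i,-}^2$. The double sum equals $p^\top Lp/16$, and $p^\top Lp=p^\top(I+A_G)p-4/N$. Thus
$$F(y_\xi)=\mathrm{const}+\frac{m_2V\tau^3}{32}\,p^\top(I+A_G)p+O^*(\tau^4).\tag{5}$$
Every probability vector $p$ arises from some $\xi$. By (2), (4) and (5), the vector belonging to $\xi_0$ attains the minimum in (1) up to an error $\ll1$. It differs from $p(\Psi)$ by $O^*(\sqrt\tau)$. ■

## Appendix C. Proofs from Section 4

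### C.1. Proof of Lemma 5

If $\lambda_1>0$, then $e\in H$. So $\Pi(z)\in\mathcal C$ in all cases, and clearly $|\Pi(z)|\le|z|$. Because zero is an eigenvalue of $W$, we have $\Gamma(W)\le\|W\|\le R$. It therefore suffices to prove the inequality for the matrix coordinate.

With $\overline W=\lambda_1ee^\top$,
$$\|xx^\top-W\|^2-\|\overline W-W\|^2=\|xx^\top-\overline W\|^2-2x^\top(W-\overline W)x.$$
If $\lambda_1=0$, then $W$ is negative semidefinite and we are done.

Otherwise $\lambda_2\ge0$. Let $x'$ be the component of $x$ orthogonal to $e$. Then
$$x^\top(W-\overline W)x\le\lambda_2|x'|^2,\qquad\|xx^\top-\overline W\|^2=(|x|^2-\lambda_1)^2+2\lambda_1|x'|^2.$$
This proves the inequality with coefficient $1-\lambda_2/\lambda_1\ge\Gamma(W)/R$. ■

### C.2. Proof of Lemma 6

By Lemma 3(a), $F_{\min}\ll R^2$, and $F-F_{\min}\gtrsim R^2$ outside $B_R$. Since $1/n\ll R^2$, Lemma 2 shows that the ML and MAP optima both lie in $B_R$.

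For MAP estimation, replace $F$ by $F-n^{-1}\log\pi$ and absorb the new term into $r$. After subtracting a constant, the three bounds on $r$ still hold. So parts (a) and (b) need only be proved for ML estimation.

**(a)** Output a topic matrix corresponding to $\Pi(y^\circ)$. This point minimizes $|y-y^\circ|$ over $\mathcal C$, and $|r|\lesssim R^3$.

**(b)** For $y\in\mathcal C\cap B_R$, put $z(y)=y^\circ-\nabla r(y)$. Then $|z(y)|\ll R$. By Weyl's inequality, the matrix coordinate of $z(y)$ has gap at least $\Gamma(M)/2$. Set $\omega=\Gamma(M)/(2R)$.

For two such points $z,z'$, apply Lemma 5 to each at the projection of the other, and add. The result is
$$\omega|\Pi(z)-\Pi(z')|^2\le\langle\Pi(z)-\Pi(z'),\,z-z'\rangle.$$
So $y\mapsto\Pi(z(y))$ maps the closed set $\mathcal C\cap B_R$ to itself, with Lipschitz constant $O^*(R/\omega)\ll1$. Its iterates converge geometrically to a fixed point $\hat y$.

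Put $\hat z=z(\hat y)$ and
$$S(y)=\tfrac12|y-\hat z|^2-\tfrac12|\hat y-\hat z|^2.\tag{6}$$
Lemma 5 gives $S(y)\ge\frac\omega2|y-\hat y|^2$ on $\mathcal C$. Expanding $r$ to first order at $\hat y$ gives, on $\mathcal C\cap B_R$,
$$|F(y)-F(\hat y)-S(y)|\lesssim R|y-\hat y|^2\ll S(y).\tag{7}$$
Hence $\hat y$ is the global minimizer, and $O(\log(nb))$ iterations give the required accuracy.

**(c)** If $R^2\ll\Gamma(M)$, use $\hat z$ and $\hat y$ from the ML version of (b). If $nR^3\ll1$, use $\hat z=y^\circ$ and $\hat y=\Pi(y^\circ)$. Define $S$ by (6) in both cases. For a sufficiently small constant $\delta>0$, either (7) or the bound on $|r|$ gives
$$n|F(y)-F(\hat y)-S(y)|\le1+n^{1-\delta}S(y)\quad\text{on }\mathcal C\cap B_R.\tag{8}$$
Decrease $\delta$ if necessary so that $n^\delta\ll nR^2$.

Let $\Omega$ be the set of pairs $(s,x)$ with $y\in B_R$ and $nS(y)\le n^\delta$. Outside $\Omega$, every topic matrix has $n(F-F_{\min})\ge n^\delta-2$. By Lemma 2, the posterior mass outside $\Omega$ is at most $e^{-n^{\delta/2}}$. On $\Omega$, (8) and Lemma 3(b) show that the ratio of the posterior density to $e^{-nS}$ varies by at most a constant factor.

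Choose orthonormal coordinates on $H$ that diagonalize the matrix coordinate of $\hat z$, with eigenvalues $d_i$. Let $\hat s$ be the vector coordinate of $\hat z$. Then
$$S=\mathrm{const}+\frac m2|s-\hat s|^2+\frac{m_2}2\Big(\sum_ix_i^2\Big)^2-m_2\sum_id_ix_i^2.$$
Consider the grid of spacing $n^{-2}$ in $[-1,1]^{2(V-1)}$. We can draw a grid point with probability proportional to $e^{-nS}$ in polynomial time, as follows. The coordinates of $s$ are independent. Those of $x$ interact only through $\sum_i x_i^2$, whose partial sums take $O(Vn^4)$ values. Compute the total weight of each partial sum by dynamic programming, and sample backwards.

Now draw uniformly from the cube of side $n^{-2}$ centered at that grid point. Since $nS$ varies by $O(1)$ on each cube, the proposal density is within a constant factor of the normalized $e^{-nS}$.

The proposal lands in $\Omega$ with probability $1-o(1)$. Indeed, $S\ge R^2/4$ outside $B_R$, so $nS>n^\delta$ everywhere outside $\Omega$. On the other hand, a cube containing a preimage of $\hat y$ contributes $n^{-O(V)}$ to the normalizing integral.

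Rejection sampling therefore produces the posterior conditioned on $\Omega$, with constant acceptance probability. Stop after $O(\log(2b))$ trials. ■

### C.3. Proof of Lemma 7

Let $(u^*,v^*)$ be the parameters of $\Psi^*$. Passing to marginals gives
$$q=u^*+O^*(\epsilon),\qquad Q_2-qq^\top=v^*v^{*\top}+O^*(\epsilon).\tag{9}$$
Expanding $P_{\Psi^*}$ also gives $\mu\lesssim\epsilon+|v^*|^2$.

**(a)** If $\epsilon\ll\mu$, then $|v^*|^2\gtrsim\mu$. By (9), $M$ is within $O^*(\epsilon)$ of a positive semidefinite rank-one matrix of norm $\gtrsim\mu$. Weyl's inequality gives the claim.

**(b)** Now $|v^*|^2\gtrsim n^{-1/100}$. We use the elementary bound
$$\|vv^\top-v^*v^{*\top}\|\ge\tfrac1{\sqrt2}|v+v^*|\,|v-v^*|\ge\tfrac1{\sqrt2}|v^*|\min_\pm|v\pm v^*|.\tag{10}$$
Compute a nearest matrix of the form $v_0v_0^\top$ to $Q_2-qq^\top$. By (9) and (10), after exchanging the topics of $\Psi^*$ if necessary, $|v_0-v^*|\lesssim\epsilon n^{1/200}\ll n^{-1/10}$.

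Let $K$ be the ball of radius $n^{-1/10}$ about $(q,v_0)$ in the affine space $\sum_i u_i=1$, $\sum_i v_i=0$. Let $K'$ be its image under $v\mapsto-v$. The two balls are disjoint.

*Localization.* Suppose $(u,v)$ lies outside both concentric balls of half the radius. Marginalization and (10) give $\|P_\Psi-P_{\Psi^*}\|_1\gtrsim n^{-21/200}$. So $F(\Psi)\gtrsim n^{-21/100}$, whereas $F_{\min}\lesssim\epsilon^2\le n^{-1/2}$. By Lemma 2, the half-radius balls contain all ML and MAP optima, and all but $e^{-\sqrt n}$ of the posterior mass.

*Convexity.* Let dots denote derivatives along a unit direction $(\dot u,\dot v)$ at a point of $K$. Since $\sum_w\ddot P(w)=0$,
$$\ddot F=\sum_wQ(w)\frac{\dot P(w)^2}{P(w)^2}-\sum_w\Big(\frac{Q(w)}{P(w)}-1\Big)\ddot P(w).$$
The second sum is $O^*(n^{-1/10})$.

The one-word marginal of $\dot P$ is $\dot u$, and its two-word marginal is $\dot uu^\top+u\dot u^\top+\dot vv^\top+v\dot v^\top$. Also, $\|\dot vv^\top+v\dot v^\top\|\ge|v||\dot v|$. So the first sum is
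$$\gtrsim|\dot u|^2+|v|^2|\dot v|^2\gtrsim n^{-1/100}.$$
Thus $F$ is convex on $K$. Since $\beta\ge1$, the function $nF-\log\pi$ is convex on the topic matrices in $K$.

*Algorithms.* We use the following standard result (Grötschel et al., 1988; Lovász and Vempala, 2006). Suppose a convex body is given by a membership oracle with known inner and outer balls, and $\phi$ is a Lipschitz convex function on it, given by an evaluation oracle. Then one can minimize $\phi$ to error $1/b$, and sample the density proportional to $e^{-\phi}$ to total variation error $1/b$. The time is polynomial in $b$, the dimension, and the logarithms of the radii and the Lipschitz constant.

Take as the body the topic matrices in $K$ with all entries at least $\kappa=e^{-n}/b$. The logarithm of the Lipschitz constant is then polynomial. To find an inner ball, project the center of $K$ onto the topic matrices and mix the result with uniform topics at weight $1/n$.

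The restriction to entries at least $\kappa$ is harmless. By Lemma 2, it discards posterior mass at most $n^{O(V)}\kappa$. Replacing an optimum $\Psi$ by $(1-V\kappa)\Psi+\kappa$, entrywise, keeps it in $K$ and loses only $O^*(n\kappa)$ in log-likelihood or log posterior. Apply the standard result and, for sampling, exchange the two topics with probability $1/2$. ■

### C.4. Proof of Lemma 9

Let $n_0\gtrsim n$ be half the smallest expected count. Call a table *full* if all its counts are at least $n_0$. By Chebyshev's inequality, the sample is full except with probability $O^*(1/n)$.

For words $i<j$, an *$ij$-switch* replaces one copy of each of the documents $(i,j,1,\dots,1)$ and $(j,i,1,\dots,1)$ by $(i,i,1,\dots,1)$ and $(j,j,1,\dots,1)$. It preserves $q$ and adds
$$\frac{dd^\top}{m_2n},\qquad d=D^{-1/2}(\mathbf e_i-\mathbf e_j),$$
to $M$, where $\mathbf e_i$ denotes a standard basis vector. These switches and their inverses partition the tables into *$ij$-lines*.

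*A table with a small gap is exceptional on some line.* Suppose a full table has $\Gamma(M)\le n^{-g}$. Consider the plane spanned by two top eigenvectors of $M$. It contains a unit vector $x\in H$. The numbers $x_i/\sqrt{q_i}$ have mean zero and variance one under $q$, so $|\langle x,d\rangle|\ge1$ for some pair $i<j$. The plane also contains a unit vector orthogonal to this $d$.

Define the convex function $\phi(\rho)=\lambda_{\max}(M+\rho\,dd^\top)$, and put $h=4n^{-g}$. Using the two vectors in the Rayleigh quotient gives
$$\frac{\phi(h)-\phi(0)}h\ge\frac34,\qquad\frac{\phi(0)-\phi(-h)}h\le\frac14.\tag{11}$$
Along a fixed $ij$-line, the functions $\phi$ are translates of one another. Their slopes are nondecreasing, so any two tables satisfying (11) are within $2h$ of each other in the parameter $\rho$. Each line therefore contains at most $2hm_2n+1$ such tables.

*No full table is likely on its line.* Start at a full table, and let $\psi(k)$ be the logarithm of the multinomial probability after $k$ switches. This is an affine function of $k$ minus four log-factorials. Its second differences are $O(1/n_0)$ in absolute value for $|k|\le\sqrt{n_0}$.

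In one of the two directions, the first increment of $\psi$ is therefore at least $-O(1/n_0)$. In that direction, $\psi(k)\ge\psi(0)-O(1)$ for $\lfloor\sqrt{n_0}\rfloor$ steps. Hence the starting table has conditional probability $O(n_0^{-1/2})$ given its line.

Averaging over lines and summing over pairs $i<j$, we obtain
$$\Pr[\Gamma(M)\le n^{-g}]\lesssim\frac1n+\frac{n^{1-g}+1}{\sqrt n}\ll1.\qquad■$$
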